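# A Sharp Ordering Threshold for Modulus-Based Gauss–Seidel Methods for Vertical Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** A vertical linear complementarity problem does not depend on the order in which its $\ell$ system matrices are listed, but the modulus-based iterations for it do. In this paper, we determine when the order can decide convergence of the two-step Gauss–Seidel method, with the system matrices scaled to a common diagonal and the parameter matrix equal to that diagonal. Let $\ell\ge2$ and $\lambda=2^{1-\ell}$, and let $\rho<1$ bound the diagonal dominance ratios of the matrices under a common column scaling. If $\rho\le 4/(5-2\lambda+\sqrt{1+4\lambda-4\lambda^2})$, every ordering is convergent, with no comparison assumption between the matrices. For each larger $\rho$, every set of orderings closed under exchange of the last two positions is exactly the set of convergent orderings of some problem. When $\ell$ is part of the input, all orderings are convergent for $\rho\le2/3$, while for each fixed rational $\rho\in(2/3,1)$ it is NP-hard to decide whether a convergent ordering exists. The same statements hold for the one-step method with the smaller constants $1/(2-\lambda)$ and $1/2$.

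**Keywords:** vertical linear complementarity problem; modulus-based method; two-step splitting; ordering; NP-hardness

## 1. Introduction

The vertical linear complementarity problem (VLCP) extends the linear complementarity problem (LCP) [1] by allowing several affine constraints in each row [2,3]. Given $A_1,\dots,A_\ell\in\mathbb R^{n\times n}$ and $q_1,\dots,q_\ell\in\mathbb R^n$, the VLCP$_\ell$ asks for $z\in\mathbb R^n$ such that

$$
\min\{z,\;A_1z+q_1,\;\dots,\;A_\ell z+q_\ell\}=0. \tag{1}
$$

Minima and maxima of vectors and matrices are understood entrywise, and $\ell\ge2$ throughout.

Bai's modulus-based matrix splitting (MMS) method [4] was extended to (1) by Mezzadri [5]. Song, Zheng, Lu and Vong [6] combined it with the forward and backward sweeps of Zhang [7] to obtain a two-step method (TMMS). A formulation without auxiliary variables is given in [8], further convergence conditions in [9], and other splitting methods in [10,11]. The convergence results known to us for MMS and TMMS on (1) are sufficient conditions. Those in [6, Theorems 6, 10 and 11] enlarge the parameter domain of [5]. They rest on an entrywise comparison, called (II) there, between the splitting of each matrix and those of the matrices listed after it.

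Problem (1) is unchanged when the pairs $(A_i,q_i)$ are permuted. Assumption (II) is not, and for $\ell\ge3$ neither is the iteration, which gives the matrices the weights $\frac12,\frac14,\frac18,\dots$. This raises a question: *when can the order of the system matrices decide convergence, and can a good order then be found?* The ordering of the unknowns in relaxation methods is a classical subject [12]. Here the unknowns stay in place, and we have not found the question considered before.

In this work, we answer it for Gauss–Seidel splittings, with the rows scaled to a common diagonal $D$ and the parameter matrix $\Omega=D$. For each $\ell$, we find an explicit threshold for the diagonal dominance ratio. Up to and including the threshold, all orderings converge. Beyond it, the set of convergent orderings can be anything that one trivial symmetry permits, and deciding whether it is empty is NP-hard when $\ell$ is part of the input. The threshold of the two-step method is strictly larger than that of the one-step method.

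The convergence proof estimates the differences of the iterates over one sweep and over two sweeps together, instead of estimating the error. The matching counterexamples use the familiar principle that an amplifier with saturated feedback oscillates. Hardness results for other stabilisation problems and for saturated linear systems appear in [13,14], but are not used here.

Section 2 shows how the ordering enters the methods. The main results, Theorems 3, 6 and 8, are proved in Section 3. Section 4 gives two examples of order three, and Section 5 concludes.

We use the following notation. Let $e=(1,\dots,1)^T$ and $x^\pm=\frac12(|x|\pm x)$, and let $\|\cdot\|$ be the infinity norm. Write $A=D_A-C_A=D_A-L_A-U_A$, where $D_A$ is diagonal and $L_A$, $U_A$ are strictly lower and upper triangular. The comparison matrix is $\langle A\rangle=|D_A|-|C_A|$. We call $A$ an $H_+$-matrix if its diagonal is positive and $\langle A\rangle$ is a nonsingular $M$-matrix. A row-representative matrix takes its $s$th row from the $s$th row of some $A_i$, for each $s$. If all of these are $H_+$-matrices, which is the standing assumption of [6], then (1) has a unique solution [3,5].

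For $0<\rho<1$, let $\mathcal V_\ell(\rho)$ be the class of problems (1), of any order $n$, for which there are positive diagonal matrices $D$ and $T$ with

$$
D_{A_i}=D,\qquad |C_{A_i}|Te\le\rho\,DTe,\qquad i=1,\dots,\ell. \tag{2}
$$

Up to row scaling, these classes together describe exactly the standing assumption. Clearly, (2) implies that assumption. Conversely, scale the rows of each $(A_i,q_i)$ by positive numbers so that the diagonals agree, which does not change the solution. Choose a row-representative matrix $R$ maximising $e^T\langle R\rangle^{-1}e$, and put $Te=\langle R\rangle^{-1}e$. Then $\langle A_i\rangle Te\ge e$ for every $i$, since inserting a violating row into $R$ would increase $e^T\langle R\rangle^{-1}e$. Hence (2) holds for some $\rho<1$.

## 2. Reordered Methods

We first recall the methods, with their scaling constant $\gamma$ set to $1$. Define

$$
\lambda_i=2^{-i}\quad(1\le i<\ell),\qquad \lambda_\ell=\lambda:=2^{1-\ell}.
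$$

These weights have sum $1$ and minimum $\lambda$. Let $A_i=F_i-G_i$ be splittings and $\Omega$ a positive diagonal matrix. A bar denotes the weighted mean, for example $\bar F=\sum_i\lambda_iF_i$.

Given $x\in\mathbb R^n$, put $w_i=A_i(|x|+x)+q_i$, $x_{\ell+1}=0$ and

$$
x_j=\tfrac12\Omega^{-1}(w_{j-1}-w_j)+x_{j+1}^+,\qquad j=\ell,\dots,2. \tag{3}
$$

A *sweep* maps $x$ to the solution $x'$ of

$$
(\Omega+\bar F)x'=\bar Gx+(\Omega-\bar A)|x|+\Omega\sum_{j=2}^{\ell}2^{2-j}|x_j|-\bar q. \tag{4}
$$

In [6, (3) and (4)], the term $|x_{j+1}|+x_{j+1}$ is printed with the factor $\gamma$, whereas the substitution [6, (2)] gives the factor $\Omega$ used here. The two versions coincide for $\Omega=I$ and $\gamma=1$, the setting of all our counterexamples.

**Method 1** ([5,6])**. MMS and TMMS with an ordering $\pi$.** *Let $\pi$ be a permutation of $\{1,\dots,\ell\}$. List the data and their splittings in the order $\pi(1),\dots,\pi(\ell)$, and generate $x^1,x^2,\dots$ from $x^0$ by sweeps. MMS uses one family of splittings and returns $z^{(k)}=|x^k|+x^k$. TMMS uses two families alternately and returns $z^{(k)}=|x^{2k}|+x^{2k}$.*

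An ordering is called *convergent* for a given problem if $z^{(k)}$ tends to the solution for every $x^0$. Under $\pi$, the matrix $A_i$ receives the weight $\mu_i$ defined by $\mu_{\pi(j)}=\lambda_j$, and bars refer to these weights. The next lemma removes the auxiliary variables; compare [8].

**Lemma 2.** *The sweep (3)–(4) is equivalent to*

$$
(\Omega+\bar F)(x'-x)=\Omega(|x|-x)-\min_i\{A_i(|x|+x)+q_i\}. \tag{5}
$$

**Proof.** We may take $\pi$ to be the identity. Let $\underline w_j=\min\{w_j,\dots,w_\ell\}$. Since $(w_j-\underline w_{j+1})^+=w_j-\underline w_j$, downward induction in (3) gives $2\Omega x_j=w_{j-1}-\underline w_j$. Therefore

$$
2\Omega|x_j|=w_{j-1}+\underline w_j-2\underline w_{j-1}.
$$

Multiplying by $2^{1-j}$ and summing gives $\Omega\sum_j2^{2-j}|x_j|=\bar w-\underline w_1$. Substitution into (4) yields (5). $\square$

Thus the ordering acts only through the weights $\mu_i$. Two orderings have the same weights exactly when they are equal or differ by exchange of the last two positions. We call a set of orderings *admissible* if it is closed under this exchange. The set of convergent orderings is always admissible.

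For a problem in $\mathcal V_\ell(\rho)$, take $\Omega=\omega D$ with $\omega>0$. Let $\alpha>0$. The one-step SOR method (MSOR) uses $F_i=\frac1\alpha D-L_{A_i}$. The two-step method (TMSOR) uses these matrices for even $k$ and $\frac1\alpha D-U_{A_i}$ for odd $k$. Put

$$
P_i=D^{-1}C_{A_i},\qquad f(x)=\max_i\{P_ix^+-\tfrac12D^{-1}q_i\},\qquad h=\frac{2}{\omega+1/\alpha}.
$$

Then (5) becomes

$$
x^{k+1}=\varphi(x^k)+h\Big[f(x^k)+\tfrac12N_k(x^{k+1}-x^k)\Big],\qquad \varphi(x)=(1-h)x^+-(1-h\omega)x^-. \tag{6}
$$

Here $N_k$ is the strictly lower triangular part of $\bar P=\sum_i\mu_iP_i$, except in the odd sweeps of TMSOR, where it is the strictly upper triangular part.

By MGS and TMGS we mean the Gauss–Seidel cases $\alpha=\omega=1$. For them,

$$
x^{k+1}=f(x^k)+\tfrac12N_k(x^{k+1}-x^k). \tag{7}
$$

## 3. Convergence Analysis

Let $\varepsilon=\lambda/2$ and $c=(1-\lambda)/2$, and define

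$$
\kappa_1=1+2c=2-\lambda,\qquad \kappa_2=\frac{5-2\lambda+\sqrt{1+4\lambda-4\lambda^2}}{4}.
$$

The number $\kappa_2$ is the root greater than $1$ of

$$
(\kappa_2-1)(\kappa_2-1+\varepsilon-c)=2c\varepsilon. \tag{8}
$$

Both constants increase with $\ell$. They satisfy $1<\kappa_2<\frac32\le\kappa_1<2$, and $\kappa_2\to\frac32$, $\kappa_1\to2$ as $\ell\to\infty$.

We begin with the range in which all orderings converge.

**Theorem 3.** *Consider a problem in $\mathcal V_\ell(\rho)$, and let $\sigma=\max\{|1-h|,|1-h\omega|\}$. Let $\kappa=\kappa_2$ for TMSOR and $\kappa=\kappa_1$ for MSOR. If*

$$
\sigma+h\rho\kappa\le1, \tag{9}
$$

*then the method converges R-linearly to the solution for every ordering and every initial vector. In particular, this holds for TMGS if $\rho\le1/\kappa_2$ and for MGS if $\rho\le1/\kappa_1$.*

**Proof.** A positive diagonal change of variables preserves the form of (6). We may therefore assume $T=I$, so that $\|P_i\|\le\rho$. Since $\mu_i\ge\lambda$, for each $i$ we can write

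$$
\tfrac12\bar P=\varepsilon P_i+c\tilde P_i, \tag{10}
$$

where $\tilde P_i$ is a convex combination of $P_1,\dots,P_\ell$. In particular, $\|\tilde P_i\|\le\rho$.

For any $x$ and $y$, we have $x^+-y^+=\operatorname{diag}(d)(x-y)$ with $d\in[0,1]^n$. The difference $f_s(x)-f_s(y)$ lies between the smallest and the largest of the numbers $(P_i(x^+-y^+))_s$. Hence, for every real $t$,

$$
|f_s(x)-f_s(y)+t|\le\max_i\big|\big(P_i\operatorname{diag}(d)(x-y)\big)_s+t\big|. \tag{11}
$$

We shall also use $|d_j-\varepsilon|\le1-\varepsilon$ and $|\varphi(x)-\varphi(y)|\le\sigma|x-y|$.

Consider TMSOR, and set

$$
\delta^k=x^{k+1}-x^k,\qquad \eta^k=x^{k+1}-x^{k-1}=\delta^k+\delta^{k-1}.
$$

Fix $k\ge3$ and a row $s$. Write $j\prec s$ if $j$ precedes $s$ in sweep $k$, that is, $j<s$ for even $k$ and $j>s$ for odd $k$. Row $s$ of $N_k=N_{k-2}$ involves the indices $j\prec s$, and row $s$ of $N_{k-1}$ involves the indices $j\succ s$. Let $(p_j)$ and $(\tilde p_j)$ denote row $s$ of $P_i$ and $\tilde P_i$. Empty maxima are zero.

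First subtract (6) at step $k-1$ from (6) at step $k$. By (10) and (11), row $s$ of the difference of the brackets is bounded in modulus by the largest modulus, over $i$, of

$$
\sum_jp_j(d_j-\varepsilon)\delta_j^{k-1}+\varepsilon\sum_{j\prec s}p_j\eta_j^k+c\sum_{j\prec s}\tilde p_j\delta_j^k-c\sum_{j\succ s}\tilde p_j\delta_j^{k-1}.
$$

Consequently,

$$
|\delta_s^k|\le\sigma\|\delta^{k-1}\|+h\rho\Big[(1-\varepsilon)\|\delta^{k-1}\|+\varepsilon\max_{j\prec s}|\eta_j^k|+c\max\{\|\delta^k\|,\|\delta^{k-1}\|\}\Big]. \tag{12}
$$

Next subtract step $k-2$ from step $k$, and use $\delta^k-\delta^{k-2}=\eta^k-\eta^{k-1}$. With a new vector $d$, the corresponding expression is

$$
\sum_{j\prec s}p_j\big[(d_j-\varepsilon)\eta_j^{k-1}+\varepsilon\eta_j^k\big]+\sum_{j\succ s}p_jd_j\eta_j^{k-1}+c\sum_{j\prec s}\tilde p_j(\delta_j^k-\delta_j^{k-2}).
$$

It follows that

$$
|\eta_s^k|\le\sigma\|\eta^{k-1}\|+h\rho\Big[\max\{\|\eta^k\|,\|\eta^{k-1}\|\}+c\max_{j\prec s}|\delta_j^k|+c\|\delta^{k-2}\|\Big]. \tag{13}
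$$

Let $\xi=2c/(\kappa_2-1)$. By (8),

$$
1-\varepsilon+c+\varepsilon\xi=\kappa_2,\qquad \xi+2c=\kappa_2\xi.
$$

Define

$$
E_k=\max\{\|\delta^k\|,\|\eta^k\|/\xi\},\qquad E=\max\{E_k,E_{k-1},E_{k-2}\},\qquad \psi_s=\max\{|\delta_s^k|,|\eta_s^k|/\xi\}.
$$

With $\nu=h\rho\min\{\varepsilon\xi,\,c/\xi\}\in(0,1)$, inequalities (12) and (13) give

$$
\psi_s\le(\sigma+h\rho\kappa_2)E-\nu\Big(E-\max_{j\prec s}\psi_j\Big). \tag{14}
$$

By (9), we have $E-\psi_s\ge\nu(E-\max_{j\prec s}\psi_j)$. Induction along the sweep gives $E-\psi_s\ge\nu^nE$ for all $s$. Thus $E_k\le(1-\nu^n)E$, which implies

$$
E_k\le(1-\nu^n)\max\{E_{k-1},E_{k-2}\}.
$$

So $\delta^k$ decays geometrically, and $x^k$ converges R-linearly.

For MSOR, $N_k$ is constant. Subtracting consecutive steps gives the expression

$$
\sum_{j<s}p_j\big[(d_j-\varepsilon)\delta_j^{k-1}+\varepsilon\delta_j^k\big]+\sum_{j>s}p_jd_j\delta_j^{k-1}+c\sum_{j<s}\tilde p_j(\delta_j^k-\delta_j^{k-1}).
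$$

Hence (14) holds with $\kappa_1$ in place of $\kappa_2$, $\psi_s=|\delta_s^k|$, $E=\max\{\|\delta^k\|,\|\delta^{k-1}\|\}$ and $\nu=h\rho c$. The same induction proves R-linear convergence.

In both cases, (5) shows that the limit $x$ and $z=2x^+$ satisfy $\min_i\{A_iz+q_i\}=2\Omega x^-$. Therefore $z$ solves (1). $\square$

**Remark 4.** If $\alpha\le1\le\omega$, then $\sigma=1-h$, and (9) is again $\rho\le1/\kappa$.

For TMGS with $\ell=2$ and $D=T=I$, the matrices in the error estimate [6, (10)] satisfy

$$
\mathcal F^{(t)}-\mathcal G^{(t)}=4\big(I-\max\{|P_1|,|P_2|\}\big).
$$

Without (II), that estimate guarantees convergence on $\mathcal V_2(\rho)$ for $\rho<\frac12$. Theorem 3 reaches $\rho=4/(4+\sqrt2)\approx0.7388$. It does not contain the theorems of [6], which allow $\rho$ close to $1$ when (II) holds.

We now turn to larger $\rho$. For the rest of this section, the method is TMGS with $\kappa=\kappa_2$ or MGS with $\kappa=\kappa_1$, and $D=T=\Omega=I$.

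A *clause* is a list of $p\ge0$ equations

$$
\mu_{i_1}=\tau_1,\ \dots,\ \mu_{i_p}=\tau_p,\qquad \tau_j\in\{\lambda_1,\dots,\lambda_\ell\}.
$$

An ordering *satisfies* the clause if at least one equation holds. No ordering satisfies the empty clause.

For each clause, we construct a problem whose unknowns form a loop. A perturbation is clipped, amplified over $m$ stages, passed through $p$ gates, and fed back. The $j$th gate blocks it exactly when the $j$th equation holds.

Fix $\rho\in(1/\kappa,1)$, a clause, a label $i_0\in\{1,\dots,\ell\}$ and a sign $\chi=\pm1$. Choose a positive multiple $m$ of $4$ such that

$$
(\rho/2)^{p+2}\lambda^p(\rho\kappa)^m>1. \tag{15}
$$

There are $n=2m+p+4$ indices, arranged in the order

$$
u_0,u_1,\dots,u_m,\ \ v_m,\dots,v_1,v_0,\ \ g_1,\dots,g_p,\ \ t_+,t_-.
$$

We also write $g_0=u_m$. Set $A_i=I-P_i$, where the nonzero entries of the $P_i$ are as follows.

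1. Rows $u_0$ and $v_0$ of every $P_i$ have $\rho/2$ in column $t_+$ and $-\rho/2$ in column $t_-$.
2. For $1\le j\le m$, rows $u_j$ and $v_j$ of $P_{i_0}$ have $\rho$ in column $v_{j-1}$. The same rows of each other $P_i$ have $-\rho$ in column $u_{j-1}$. For TMGS, these two columns are interchanged when $j$ is even.
3. For $1\le j\le p$, the entry $(g_j,g_{j-1})$ is $\rho(1-\tau_j)$ in $P_{i_j}$ and $-\rho\tau_j$ in each other $P_i$.
4. Rows $t_+$ and $t_-$ of every $P_i$ have $\chi\rho$ in column $g_p$.

Let $K=2^m$. Define $x^*$ to be $K$ at $u_j,v_j$ for $j<m$, to be $-K$ at $u_m,v_m,g_1,\dots,g_p$, and to be $\pm1$ at $t_\pm$. Finally, put

$$
q_1=\dots=q_\ell=2\big(\max_iP_i(x^*)^+-x^*\big).
$$

Then $\|P_i\|\le\rho$ and $f(x^*)=x^*$. This problem belongs to $\mathcal V_\ell(\rho)$ and has the solution $2(x^*)^+$. We call it a *block*.

**Lemma 5.** *The blocks have the following properties.*

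*(a) If the ordering satisfies the clause, then $x^k=x^*$ for all $k\ge2n$ and every $x^0$.*

*(b) If the ordering does not satisfy the clause and $\mu_{i_0}=\lambda$, then, for one of the two signs $\chi$, there is a nonempty open set of initial vectors for which $z^{(k)}$ eventually alternates between two distinct vectors.*

**Proof.** Let $y^k=x^k-x^*$. In each of the pairs $\{u_j,v_j\}$ and $\{t_+,t_-\}$, the two rows agree in every $P_i$, and each column they use lies on the same side of both indices. By (7), the two components of $y^k$ in each pair are therefore equal for $k\ge1$.

Put $L=m+p+1$ and denote the distinct components by

$$
Y_j^k=y_{u_j}^k\ \ (0\le j\le m),\qquad Y_{m+j}^k=y_{g_j}^k\ \ (1\le j\le p),\qquad Y_L^k=y_{t_+}^k.
$$

We derive their recurrences for $k\ge1$. Let $\operatorname{sat}(t)=(t+1)^+-(t-1)^+-1$, the projection of $t$ onto $[-1,1]$. In row $u_0$, the two contributions to the term with $N_k$ cancel. Thus

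$$
Y_0^{k+1}=\tfrac\rho2\operatorname{sat}(Y_L^k). \tag{16}
$$

In row $u_j$ with $1\le j\le m$, the maximum defining $f$ is always attained by $i_0$. Provided $|Y_{j-1}^k|\le K$, we obtain

$$
Y_j^{k+1}=\rho\big[Y_{j-1}^k+\theta_{jk}(Y_{j-1}^{k+1}-Y_{j-1}^k)\big]. \tag{17}
$$

Here $\theta_{jk}=\mu_{i_0}/2$ for TMGS with $k\equiv j\pmod2$, and $\theta_{jk}=-(1-\mu_{i_0})/2$ in all other cases.

Put $\beta_j=\frac\rho2(\mu_{i_j}-\tau_j)$ for $1\le j\le p$, and $\beta_{p+1}=\chi\rho/2$. If $|Y_{m+j-1}^k|\le K$, the positive part of $x^k_{g_{j-1}}$ vanishes. Hence, for $1\le j\le p+1$,

$$
Y_{m+j}^{k+1}=\begin{cases}0&\text{for TMGS with }k\text{ odd},\\[2pt] \beta_j\,(Y_{m+j-1}^{k+1}-Y_{m+j-1}^k)&\text{otherwise}.\end{cases} \tag{18}
$$

By (16), $|Y_0^k|\le\frac12$ for $k\ge2$. Equation (17) at most doubles a bound, and (18) does not increase it, because $|\beta_j|\le\frac12$. Induction on $j$ gives

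$$
|Y_j^k|\le2^{\min\{j,m\}-1}\le K/2\qquad(k\ge j+2). \tag{19}
$$

In particular, whatever $x^0$ is, the recurrence for $Y_j^{k+1}$ is valid for all $k\ge j+1$.

*(a)* Some $\beta_j$ is zero. By (18), $Y_L^k=0$ for $k\ge L+2$. Going around the loop once more gives $Y_j^k=0$ for $k\ge L+3+j$ and $0\le j<L$. Hence $y^k=0$ for $k\ge2L+2$, and $2L+2\le2n$.

*(b)* All weights are integer multiples of $\lambda$. Therefore $\Gamma=\beta_1\cdots\beta_{p+1}$ satisfies

$$
|\Gamma|\ge(\rho/2)^{p+1}\lambda^p,
$$

and its sign can be chosen through $\chi$. We prescribe a periodic sequence $Y_0$ with $|Y_0^k|\le\frac12$ and define $Y_1,\dots,Y_L$ for all integers $k$ by (17) and (18). The bound in (19) then holds for all $k$. These sequences therefore form an orbit of (7) as soon as (16) is verified.

For TMGS, take $\Gamma>0$ and

$$
Y_0^0=-\rho/2,\qquad Y_0^1=0,\qquad Y_0^{k+2}=-Y_0^k.
$$

Every $Y_j$ inherits the relation $Y_j^{k+2}=-Y_j^k$. Write $Y_j^j=-a_j$ and $Y_j^{j+1}=b_j$ for $0\le j\le m$. Since $\mu_{i_0}=\lambda$, equation (17) with $k=j-1$ and $k=j$ gives

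$$
\begin{pmatrix}a_j\\ b_j\end{pmatrix}=\rho\begin{pmatrix}1+c&c\\ \varepsilon&1-\varepsilon\end{pmatrix}\begin{pmatrix}a_{j-1}\\ b_{j-1}\end{pmatrix},\qquad \begin{pmatrix}a_0\\ b_0\end{pmatrix}=\begin{pmatrix}\rho/2\\0\end{pmatrix}.
$$

Equation (8) can be written as $(\kappa_2-1-c)(\kappa_2-1+\varepsilon)=c\varepsilon$. So the displayed nonnegative matrix has the eigenvalue $\kappa_2>1+c$, with left eigenvector $(1,\zeta)$, where $\zeta=c/(\kappa_2-1+\varepsilon)\in(0,1)$. As $4$ divides $m$,

$$
Y_m^1-Y_m^0=a_m+b_m\ge a_m+\zeta b_m=\tfrac\rho2(\rho\kappa_2)^m.
$$

By (18) and (15), $Y_L^0=0$ and $Y_L^1=\Gamma(a_m+b_m)>1$. This verifies (16) for $k=0,1$, and hence for all $k$, because $\operatorname{sat}$ is odd.

For MGS, take $\Gamma<0$ and $Y_0^k=(-1)^k\rho/2$. Equation (17) gives $Y_j^k=-\rho\kappa_1Y_{j-1}^k$. Hence

$$
Y_L^k=2^{p+1}\Gamma(\rho\kappa_1)^mY_0^k.
$$

By (15), $\operatorname{sat}(Y_L^k)=(-1)^{k+1}$, which verifies (16).

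On either orbit, component $u_0$ of $z^{(k)}$ alternates between $2K-\rho$ and $2K+\rho$.

It remains to show that an open set of initial vectors reaches the orbit. Let $x^0$ be sufficiently close to its initial point. By continuity, for $1\le k\le L+2$ we have $|Y_j^k|<K$ for all $j<L$. At those times in this range when the periodic $Y_L^k$ is nonzero, the new $Y_L^k$ has the same sign and modulus greater than $1$. The remaining times are the even $k\ge2$ for TMGS, and then $Y_L^k=0$ by (18).

Thus $Y_0^k$ equals its periodic value for $2\le k\le L+2$. By (17) and (18), $Y_j^k$ equals its periodic value for $j+2\le k\le L+2$. The two orbits therefore coincide from $k=L+2$ onwards. $\square$

Direct sums of blocks realise every pattern of convergence that Lemma 2 leaves possible.

**Theorem 6.** *Let $\kappa=\kappa_2$ for TMGS and $\kappa=\kappa_1$ for MGS. Let $1/\kappa<\rho<1$, and let $\Pi$ be any admissible set of orderings, possibly empty. There is a problem in $\mathcal V_\ell(\rho)$, of some order $n$ and with $D=T=I$, such that:*

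*(a) for every $\pi\in\Pi$, the method reaches the solution within $2n$ sweeps from every initial vector;*

*(b) for every $\pi\notin\Pi$, there is a nonempty open set of initial vectors for which $z^{(k)}$ eventually alternates between two distinct vectors.*

*In particular, all orderings are convergent for all problems in $\mathcal V_\ell(\rho)$ if and only if $\rho\le1/\kappa$.*

**Proof.** For a nonempty finite family of clauses, take the direct sum of the blocks over all clauses, all $\ell$ labels $i_0$ and both signs $\chi$. The iteration acts on each block separately. If an ordering satisfies every clause, Lemma 5(a) applies to all blocks. If an ordering $\pi$ fails some clause, Lemma 5(b) applies to one of the two blocks of that clause with $i_0=\pi(\ell)$.

Now, for each $\pi\notin\Pi$, form the clause consisting of all equations $\mu_i=\lambda_j$ that are false under $\pi$. It is satisfied exactly by the orderings whose weights differ from those of $\pi$. Since $\Pi$ is admissible, the orderings satisfying all these clauses are exactly the members of $\Pi$.

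If $\Pi$ contains every ordering, take $A_i=I$ and $q_i=0$. The last assertion follows together with Theorem 3. $\square$

The blocks have off-diagonal entries of both signs. The standard doubling construction (see, e.g., [15]) shows that restricting to $M$-matrices does not raise the thresholds.

**Corollary 7.** *Let $\kappa$ and $\rho$ be as in Theorem 6. There is a problem in $\mathcal V_\ell(\rho)$ whose row-representative matrices are all nonsingular $M$-matrices and for which no ordering is convergent.*

**Proof.** Take a block for the empty clause, with the sign $\chi$ and the periodic sequence $y^k$ of Lemma 5(b). These are the same for all orderings with $\mu_{i_0}=\lambda$. The values of $Y_L^k$ lie in $\{0,\pm\Lambda\}$ for some $\Lambda>1$. Divide rows $t_\pm$ of all $P_i$, and components $t_\pm$ of $y^k$, by $\Lambda$. Then $|y^k|\le|x^*|$, and (16)–(18) become

$$
y^{k+1}=P_{i_0}\Delta y^k+\tfrac12N_k(y^{k+1}-y^k), \tag{20}
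$$

where $\Delta$ is diagonal, with ones where $x^*>0$ and zeros elsewhere.

Replace each entry $t$ of each $P_i$ by

$$
\begin{pmatrix}t^+&t^-\\ t^-&t^+\end{pmatrix}.
$$

Replace $x_s^*$ by $(x_s^*,x_s^*)^T$ and $y_s^k$ by $(y_s^k,-y_s^k)^T$. The displayed matrix multiplies $(1,-1)^T$ by $t$, and the diagonal $2\times2$ blocks are zero. Hence (20) is preserved. The new $P_i$ are nonnegative and satisfy $\|P_i\|\le\rho$.

Put $q_{i_0}=2(P_{i_0}(x^*)^+-x^*)$. Take the other $q_i$ so large that $i_0$ attains the maximum in $f$ at the finitely many points $x^*+y^k$. Since $(x^*+y^k)^+=(x^*)^++\Delta y^k$, these points form an orbit of (7), and its $z^{(k)}$ do not converge. The direct sum over all $i_0$ has such an orbit for every ordering. $\square$

Finally, we consider the cost of choosing an ordering.

**Theorem 8.** *Let $\rho_\infty=\frac23$ for TMGS and $\rho_\infty=\frac12$ for MGS. Fix a rational $\rho\in(0,1)$, and consider rational problems in $\mathcal V_\ell(\rho)$ with $D=T=I$, where $n$ and $\ell$ are part of the input.*

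*(a) If $\rho\le\rho_\infty$, every ordering is convergent.*

*(b) If $\rho>\rho_\infty$, it is NP-hard to decide whether a convergent ordering exists. This remains true under the promise that either some ordering reaches the solution within $2n$ sweeps from every initial vector, or every ordering cycles from a nonempty open set of initial vectors.*

**Proof.** Part (a) follows from Theorem 3, because $\rho_\infty<1/\kappa$ for every $\ell$.

For (b), choose $\ell_0$ such that $\rho\kappa>1$ for $\ell=\ell_0$. Since $\kappa$ increases with $\ell$, the product $\rho\kappa$ is bounded away from $1$ for $\ell\ge\ell_0$.

We reduce from 3-SAT, which is NP-complete [16]. Given a formula in the variables $X_1,\dots,X_V$, let $\ell=\max\{2V+2,\ell_0\}$. Replace the literal $X_j$ by the equation $\mu_j=\lambda_j$, and the literal $\neg X_j$ by $\mu_{V+j}=\lambda_j$. As $j\le\ell-2$, these equations mean $\pi(j)=j$ and $\pi(j)=V+j$, respectively.

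The two equations for one variable exclude each other, and any choice of one equation for each variable is realised by some ordering. Hence the formula is satisfiable if and only if some ordering satisfies all the resulting clauses.

Form the direct sum from the first paragraph of the proof of Theorem 6. It has $2\ell$ blocks for each clause. Since $p\le3$ and $\lambda=2^{1-\ell}$, condition (15) holds with $m=4C\ell$ for an integer $C$ depending only on $\rho$. Each block thus has order $O(\ell)$, and its data have $O(\ell)$ bits each. The reduction takes polynomial time, and Lemma 5 gives the two promised alternatives. $\square$

**Remark 9.** Equation (5) defines a method for any positive weights with sum $1$. The proofs of Theorem 3 and Corollary 7 use only that $\lambda$ is the smallest weight, so the same formulas give the exact thresholds for such weights. Both $\kappa_1$ and $\kappa_2$ decrease in $\lambda$. Equal weights $1/\ell$ therefore give the largest thresholds, and they remove the dependence on the ordering. However, no fixed weights raise the TMGS threshold above $4/(4+\sqrt2)$, since $\lambda\le\frac12$.

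## 4. Numerical Examples

In this section, we list the thresholds and give two small examples. The iterates are exact and can be checked by hand from (7).

**Table 1.** The largest $\rho$ for which all orderings converge on $\mathcal V_\ell(\rho)$.

| $\ell$ | MGS: $1/\kappa_1$ | TMGS: $1/\kappa_2$ |
|---|---|---|
| 2 | $2/3\approx0.6667$ | $4/(4+\sqrt2)\approx0.7388$ |
| 3 | $4/7\approx0.5714$ | $8/(9+\sqrt7)\approx0.6869$ |
| 4 | $8/15\approx0.5333$ | $16/(19+\sqrt{23})\approx0.6724$ |
| 5 | $16/31\approx0.5161$ | $32/(39+\sqrt{79})\approx0.6682$ |
| $\ell\to\infty$ | $1/2$ | $2/3$ |

**Example 10.** Let $\ell=2$, $q_1=(8,-12,-108)^T$, $q_2=100e$ and

$$
A_1=\begin{pmatrix}1&-\frac45&0\\0&1&-\frac89\\0&\frac9{10}&1\end{pmatrix},\qquad A_2=\begin{pmatrix}1&\frac45&0\\-\frac23&1&0\\0&-\frac9{10}&1\end{pmatrix}.
$$

The problem belongs to $\mathcal V_2(9/10)$ and has the solution $z=(40,60,54)^T$. The only nonzero row of $\bar P$ is the second, $(\frac13,0,\frac49)$. For TMGS, all hypotheses of [6, Theorem 6] except (II) hold with $T=I$. The cycle in Table 2 shows that (II) cannot simply be omitted there.

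**Example 11.** Let $\ell=3$ and

$$
B=\begin{pmatrix}0&\frac45&0\\0&0&\frac9{10}\\0&-1&0\end{pmatrix},\qquad J=\begin{pmatrix}0&0&0\\1&0&0\\0&0&0\end{pmatrix}.
$$

Take

$$
A_1=I+\tfrac13(B+J),\qquad A_2=I+\tfrac13(B-2J),\qquad A_3=I-B,
$$

with $q_1=q_2=24e$ and $q_3=(-4,-2,-40)^T$. Condition (2) holds with $T=\operatorname{diag}(18,20,21)$ and $\rho=20/21$. The solution is $z=20e$.

For the ordering $(1,2,3)$, we have $\bar P=0$. Then (7) reduces to $x^{k+1}=f(x^k)$, which is a contraction in the norm $\|T^{-1}x\|$ and converges from every initial vector. For the ordering $(2,1,3)$, we have $\bar P=J/4$, and TMGS has the cycle in Table 2. The two exchanged constraints are both inactive at the solution.

**Table 2.** The TMGS vectors $x^k$ after $k$ sweeps.

| $k$ | Example 10 | Example 11, order $(1,2,3)$ | Example 11, order $(2,1,3)$ |
|---|---|---|---|
| 0 | $(4,40,45)$ | $(2,10,20)$ | $(2,10,20)$ |
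| 1 | $(28,50,18)$ | $(10,19,10)$ | $(10,20,10)$ |
| 2 | $(36,20,9)$ | $(17.2,10,1)$ | $(18,10,0)$ |
| 3 | $(12,10,36)$ | $(10,1.9,10)$ | $(10,0,10)$ |
| 4 | $(4,40,45)$ | $(3.52,10,18.1)$ | $(2,10,20)$ |

## 5. Concluding Remarks

For the modulus-based Gauss–Seidel methods with a common diagonal $D$ and $\Omega=D$, we have found the exact dominance ratio up to which every ordering of the system matrices is convergent. Above it, every admissible set of convergent orderings occurs. With $\ell$ unrestricted, the existence of a convergent ordering changes from automatic to NP-hard at $\rho=2/3$ for the two-step method and at $\rho=1/2$ for the one-step method. The two-step technique, introduced for the VLCP to save computing time, therefore also enlarges the range of $\rho$ in which convergence is guaranteed.

For other relaxation parameters and other choices $\Omega=\omega D$, Theorem 3 gives a sufficient condition only. The exact thresholds in those cases remain to be determined.
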